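# Untruncated Hestenes–Stiefel and Liu–Storey methods for vector optimization can fail on strongly convex quadratics and on the sphere

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chen, Fukuda, and Sato analyzed vector conjugate gradient methods on Riemannian manifolds for nonnegative parameters, assuming $\sum_k\|d_k\|^{-2}=\infty$. They left the untruncated Polak–Ribière–Polyak (PRP), Hestenes–Stiefel (HS), and Liu–Storey (LS) parameters open. We show that their theorems do not extend to HS or LS. For two strongly convex quadratics in the plane and an open set of initial points, both methods with exact line search generate bounded descent directions, yet converge linearly to a point that is not Pareto stationary. The same happens for an open set of biobjective problems on every Riemannian manifold of dimension at least two, with any retraction. On the sphere, the objectives can be Rayleigh quotients.

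We also prove two positive results, for strong Wolfe steps with a restart whenever descent is lost. The conditional convergence theorem extends to PRP if the transport is nonexpansive. On smooth strongly convex Euclidean problems, truncating HS or LS from below at $-\gamma\le0$ guarantees convergence for all Wolfe constants if and only if $\gamma<1$.

## 1 Introduction

Conjugate gradient methods on a Riemannian manifold use a retraction to update the point and a vector transport to reuse the previous direction [1, 15, 16]. For a single objective, the theory follows the Euclidean one, in which convex problems are well behaved. With exact line search, the PRP, HS, and LS [9] methods coincide in Euclidean space. They terminate on strongly convex quadratics [8] and converge on smooth strongly convex functions [13]. Powell's counterexample [14] is nonconvex and has unbounded directions. The directions must be unbounded: Dai et al. [3] proved that descent directions, strong Wolfe steps, and
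$$
\sum_{k\ge0}\frac1{\|d_k\|^2}=\infty \tag{1}
$$
imply convergence, whatever the value or sign of the parameter $\beta_k$.

In vector optimization, conjugate gradient methods were introduced by Lucambio Pérez and Prudente [10]. Their version of criterion (1) requires either $\beta_k\ge0$ or a sufficient descent condition. As in the scalar analysis of Gilbert and Nocedal [4], the PRP, HS, and LS parameters are usually truncated at zero [5, 10]. Gonçalves and Prudente [6] showed that the direct extension of the Hager–Zhang method can lose descent even with exact line search. Recently, Lucambio Pérez and Prudente [11] settled the Fletcher–Reeves and Dai–Yuan cases. With descent directions, these methods can fail under the weak Wolfe conditions but converge under the strong ones.

The two settings were combined by Najafi and Hajarian [12] and by Chen, Fukuda, and Sato [2]. The latter paper deliberately avoids assuming sufficient descent. Its convergence theorems assume (1) and concern nonnegative parameters, and it names the untruncated PRP, HS, and LS parameters as future work.

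Here we determine which of these three parameters admit such a theorem. Our main example is the pair
$$
X-Y+\tfrac12(2X^2+6XY+7Y^2),\qquad -X+\tfrac12(29X^2-32XY+17Y^2) \tag{2}
$$
on the Euclidean plane. From an open set of initial points, HS and LS with exact line search converge to the origin, which is not stationary (Theorem 1). Every direction is a descent direction and (1) holds. The directions alternately approach the two edges of the cone of descent directions, much as in Wolfe's jamming example for constrained problems [17]. To our knowledge, earlier work gives no such failure on strongly convex quadratics with exact line search.

The example is stable under perturbation, so it can be placed on any manifold of dimension at least two (Theorem 5). This includes the Rayleigh quotient test problem of [2]. PRP behaves differently, and the theorems of [2] extend to it for nonexpansive transports and descent directions (Theorem 3). The reason is that PRP is then never below $-1/4$, whereas the example has $\beta_k\to-1$. On strongly convex Euclidean problems, $-1$ is the exact threshold for truncation (Theorem 4).

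Section 2 fixes notation and Section 3 states the algorithm. Section 4 contains the counterexample and the convergence theorems. Section 5 transfers the example to manifolds, and Section 6 lists remaining questions.

## 2 Preliminaries

Let $\mathcal M$ be a Riemannian manifold with a retraction $R$, that is, a smooth map $T\mathcal M\to\mathcal M$ with $R_x(0)=x$ and $\mathrm DR_x(0)=\mathrm{id}$. On a Euclidean space we take $R_x(\xi)=x+\xi$.

Let $K\subset\mathbb R^m$ be a closed, convex, pointed cone with nonempty interior, and write $y\preceq_K y'$ if $y'-y\in K$. Let $C$ be a compact set of unit vectors generating the dual cone. Fix $e\in K$ with $0<w^Te\le1$ for all $w\in C$, and put $\varphi(y)=\max_{w\in C}w^Ty$.

Let $F:\mathcal M\to\mathbb R^m$ be continuously differentiable. A vector $d\in T_x\mathcal M$ is a *descent direction* if $\varphi(\mathrm DF(x)[d])<0$. The point $x$ is *Pareto stationary* if there is no such direction. The steepest descent direction is
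$$
v(x)=\operatorname*{argmin}_{d\in T_x\mathcal M}\ \varphi(\mathrm DF(x)[d])+\tfrac12\|d\|^2 .
$$

We use the following facts from [7] (see also [11, Lemma 2.2]). The field $v$ is continuous and vanishes exactly at stationary points. At each $x$, we have $v(x)=-\operatorname{grad}(w^TF)(x)$ for some $w\in\operatorname{conv}C$, and
$$
\varphi(\mathrm DF(x)[v(x)])=-\|v(x)\|^2,\qquad \varphi(\mathrm DF(x)[d])\ge-\langle v(x),d\rangle . \tag{3}
$$

All our examples have $F=(f_1,f_2)$, $K=\mathbb R^2_+$, $C$ the canonical basis, and $e=(1,1)$. In this case $-v$ is the shortest convex combination $w_1\operatorname{grad}f_1+w_2\operatorname{grad}f_2$. The weights are characterized by
$$
\mathrm Df_i[v]=\max_l\mathrm Df_l[v]\quad\text{whenever } w_i>0. \tag{4}
$$

## 3 Nonlinear vector Riemannian conjugate gradient method

We minimize $F$ over $\mathcal M$ with respect to $K$. Given $x_k$, $d_k$, and $t_k$, write
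$$
v_k=v(x_k),\qquad \mathcal T^k=\mathrm DR_{x_k}(t_kd_k),\qquad \psi_k(t)=\varphi\Big(\frac{d}{dt}F(R_{x_k}(td_k))\Big).
$$
For $0<c_1<c_2<1$, the strong Wolfe conditions are
$$
F(R_{x_k}(t_kd_k))\preceq_K F(x_k)+c_1t_k\psi_k(0)e,\qquad |\psi_k(t_k)|\le c_2|\psi_k(0)| .
$$
The *exact step* is the smallest positive zero of $\psi_k$. We call a step $t_k>0$ *$\delta$-accurate* if
$$
|\psi_k(t_k)|\le\delta|\psi_k(0)|\quad\text{and}\quad F(R_{x_k}(td_k))\preceq_KF(x_k)\ \text{ for } 0\le t\le t_k .
$$
The second condition excludes jumps to distant parts of the manifold. The exact step is $\delta$-accurate for every $\delta$.

The three parameters share the numerator
$$
N_k=\|v_k\|^2+\varphi\big(\mathrm DF(x_{k-1})[(\mathcal T^{k-1})^*v_k]\big),
$$
and are given by
$$
\beta_k^{\rm PRP}=\frac{N_k}{\|v_{k-1}\|^2},\qquad
\beta_k^{\rm LS}=\frac{N_k}{-\psi_{k-1}(0)},\qquad
\beta_k^{\rm HS}=\frac{N_k}{\psi_{k-1}(t_{k-1})-\psi_{k-1}(0)} .
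$$
With exact steps, $\beta_k^{\rm LS}=\beta_k^{\rm HS}$.

**Remark 1.** The formulas of [2] need a map that carries $v_k$ back to $x_{k-1}$. We use the adjoint of $\mathcal T^{k-1}$, which amounts to transporting the old gradients forward. In Euclidean space this gives the parameters of [5, 10]. The counterexamples use only that this map is smooth and equals the identity for a zero step. They therefore also apply to $(\mathcal T^{k-1})^{-1}$ and to parallel translation.

**Algorithm 1 (NVRCG).**

- *Step 0.* Choose $x_0\in\mathcal M$ and set $k=0$.
- *Step 1.* Stop if $v_k=0$.
- *Step 2.* Set $d_0=v_0$, or $d_k=v_k+\beta_k\mathcal T^{k-1}d_{k-1}$ if $k\ge1$. If this is not a descent direction, restart with $\beta_k=0$.
- *Step 3.* Choose $t_k>0$, set $x_{k+1}=R_{x_k}(t_kd_k)$, increase $k$, and return to Step 1.

This is the method of [2], with a restart added so that the line search always receives a descent direction.

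**Definition 1.** A run *jams* if it never restarts, the directions $d_k$ are bounded, and $x_k$ converges R-linearly to a point that is not Pareto stationary.

A run that jams satisfies (1), although $\lim_k\|v_k\|>0$.

## 4 Global convergence analysis

The convergence results use the following assumptions.

**Assumption 1.** There is $L>0$ with $\|\mathrm D(F\circ R_x)(td)[d]-\mathrm D(F\circ R_x)(0)[d]\|\le Lt$ for all $x$, all unit vectors $d\in T_x\mathcal M$, and all $t\ge0$.

**Assumption 2.** The set $\mathcal L=\{x\mid F(x)\preceq_KF(x_0)\}$ is compact.

**Assumption 3.** Each $\mathcal T^k$ has operator norm at most $1$.

Assumption 3 is an operator version of the condition of Ring and Wirth [15]. All three assumptions hold for strongly convex quadratics in Euclidean space.

**Proposition 1** (Zoutendijk condition [2, Section 4]). *Under Assumptions 1 and 2, descent directions and Wolfe steps give $\sum_k\zeta_k^2<\infty$, where $\zeta_k=|\psi_k(0)|/\|d_k\|$.*

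### 4.1 NVRCG method with HS and LS parameters

We use the coordinates $(a,b)=(X,Y-X)$ on the Euclidean plane, with coordinate vectors $e_1,e_2$. Then
$$
\|\xi\|^2=\xi^TG\xi,\qquad G=\begin{pmatrix}2&1\\1&1\end{pmatrix},\qquad G^{-1}=\begin{pmatrix}1&-1\\-1&2\end{pmatrix},
$$
and $\operatorname{grad}f=G^{-1}(\mathrm Df)^T$. For quadratics with matrices of second derivatives $H_i$,
$$
N_k=\max_i\big\{\|v_k\|^2+\mathrm Df_i(x_k)[v_k]-t_{k-1}d_{k-1}^TH_iv_k\big\}. \tag{5}
$$
The trapezoidal rule is exact for their directional derivatives. Hence every step with $\psi_k(t_k)\le0$ satisfies the first Wolfe condition when $c_1\le1/2$.

We first show the mechanism in a case that can be solved by hand.

**Example 1.** Let $f_1=\frac12(a^2+(b-1)^2)$ and $f_2=\frac12((a-1)^2+b^2)$. Given $c_2\in(0,1)$, take $0<r\le\min\{1,1/c_2-1\}$ and $x_0=(-2-2r,-r)$. We claim that the HS method jams for every choice of steps with $c_2\psi_k(0)\le\psi_k(t_k)<0$.

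We have $\mathrm Df_2-\mathrm Df_1=(-1,1)$ and
$$
-\operatorname{grad}f_1=(b-a-1,\ a-2b+2),\qquad -\operatorname{grad}f_2=(1-a+b,\ a-2b-1).
$$
By (4), $v_0=(1+r)e_1$. On $[-2,0)\times[-1,0)$, both coordinates of $v$ are positive, as (4) shows in each of the three cases:

- If both weights are positive, the coordinates are equal, and descent makes them positive.
- If $w_1=1$, the smaller coordinate is $a-2b+2>0$.
- If $w_2=1$, the smaller coordinate is $1-a+b>0$.

Since $H_1=H_2=I$, formulas (3) and (5) give
$$
d_k=v_k-\frac{d_{k-1}^Tv_k}{d_{k-1}^Td_{k-1}}d_{k-1}.
$$
By induction, $x_1,x_2,\dots$ lie in the above rectangle, and the directions alternate between positive multiples of $e_1$ and $e_2$. These are descent directions, and each step multiplies the moving coordinate by a number in $(0,c_2]$. Thus $x_k\to0$ linearly, but $(1,1)$ is a descent direction at $0$.

Example 1 requires steps shorter than the exact one. We now remove this restriction. In the coordinates $(a,b)$, the pair (2) is
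$$
f_1=-b+\tfrac12x^TH_1x,\quad f_2=-a+\tfrac12x^TH_2x,\qquad
H_1=\begin{pmatrix}15&10\\10&7\end{pmatrix},\quad H_2=\begin{pmatrix}14&1\\1&17\end{pmatrix}.
$$
Both matrices are positive definite, and
$$
\mathrm Df_1=(15a+10b,\ -1+10a+7b),\qquad \mathrm Df_2=(-1+14a+b,\ a+17b).
$$
Using (4), we find
$$
v(0,0)=\tfrac15(1,1)\ \text{ with } w=(\tfrac25,\tfrac35),\qquad
v(-1,0)=\tfrac{15}2e_1\ \text{ with } w=(\tfrac{13}{20},\tfrac7{20}).
$$
Near these two points both weights remain positive, so $(\mathrm Df_1-\mathrm Df_2)[v]=0$. There $v$ is a positive multiple of
$$
P(a,b)=(1-9a+10b,\ 1+a+9b).
$$

For $n\ge2$, the *model* on $\mathbb R^n$ has coordinates $x=(a,b,z)$, objectives $f_i+|z|^2/2$, metric $G\oplus I$, and retraction $x+\xi$. We keep the names $f_i$ and $H_i$. A *$\delta$-perturbation* consists of smooth objectives, a metric, and a retraction that are within $\delta$ of the model in the $C^3$ norm. This norm is taken over $|x|\le10$ for the objectives and the metric, and over $|x|\le2$, $|\xi|\le4$ for the retraction.

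Multiplying $d_k$ by a positive number and dividing $t_k$ by it does not change the next HS direction. We may therefore normalize directions. For $j=1,2$, a *state of type $j$* is a pair $s=(x,d)$ in which the $j$th coordinate of $d$ equals $1$. Put $\bar s_j=(0,e_j)$.

Below, $o(1)$ denotes a quantity that tends to zero uniformly as $\delta$, the distance from the state to $\bar s_j$, and the step lengths tend to zero.

**Lemma 1.** *For small $\delta$, every $\delta$-perturbation has $C^1$ maps $\tau_j(s)$ and $\Phi_j(s,t)$, defined on fixed neighborhoods of $\bar s_j$ and $(\bar s_j,0)$, with the following properties.*

1. *The direction of $s$ is a descent direction if and only if $\tau_j(s)>0$. In that case, $\tau_j(s)$ is the exact step, and every $\delta$-accurate step is $t=(1+o(1))\tau_j(s)$.*
2. *After such a step, the HS formula produces the state $\Phi_j(s,t)$, of type $3-j$. Before normalization, its direction is $e_{3-j}/5+o(1)$.*
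3. *$\Phi_j((x,d),0)=(x,d')$ with $d'\in\operatorname{span}\{v(x),d\}$.*
4. *As $\delta\to0$, the maps converge in $C^1$ to those of the model. In the model, $\tau_j(\bar s_j)=0$ and $\Phi_j(\bar s_j,0)=\bar s_{3-j}$.*

*Proof.* Let $h_i(t)=\frac d{dt}f_i(R_x(td))$. Then
$$
h_j(0)=o(1),\qquad h_{3-j}(0)=-1+o(1),\qquad h_i'=e_j^TH_ie_j+o(1).
$$
Let $\tau_j(s)$ be the zero of $h_j$ near $0$, given by the implicit function theorem. It has the sign of $-h_j(0)$. If $\tau_j>0$, then $f_j$ exceeds its initial value at $t=3\tau_j$, so every $\delta$-accurate step is smaller than $3\tau_j$. On $[0,3\tau_j]$ we have $\psi=h_j$. This proves item 1.

Put $x^+=R_x(td)$, $\mathcal T=\mathrm DR_x(td)$, and $v^+=v(x^+)$. Near the origin, the gradients are distinct and both weights are positive. Hence $v$ is a smooth function of the gradients and the metric, and the HS numerator is $\max_i n_i$, where
$$
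n_i=\mathrm Df_i(x)[\mathcal T^*v^+]-\mathrm Df_i(x^+)[v^+].
$$
The functions $n_i$ and $h_j(t)-h_j(0)$ vanish at $t=0$ and are $C^2$-close to those of the model. We can therefore write them as $t\tilde n_i$ and $t\tilde h$, with $\tilde n_i$ and $\tilde h$ being $C^1$-close to the model functions $-d^TH_iv^+$ and $d^TH_jd$. In the model, at $(\bar s_j,0)$,
$$
(\tilde n_1,\tilde n_2,\tilde h)=
\begin{cases}(-5,\,-3,\,15),&j=1,\\ (-\frac{17}5,\,-\frac{18}5,\,17),&j=2.\end{cases}
$$
Thus, for small $t>0$, the maximum is attained at $i=3-j$. The new direction is
$$
v^++\frac{\tilde n_{3-j}}{\tilde h}\,\mathcal Td=\tfrac15(e_1+e_2)-\tfrac15e_j+o(1).
$$
For either sign of $t$, define $\Phi_j(s,t)$ as $x^+$ together with the normalization of this vector. Items 2–4 follow. ∎

For a state $s$ of type 2, define
$$
\Psi(s,t,t')=\Phi_1(\Phi_2(s,t),t'),\qquad \tau=\tau_2(s),\qquad \tau'=\tau_1(\Phi_2(s,\tau)),\qquad \Pi(s)=\Psi(s,\tau,\tau').
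$$
When $\tau,\tau'>0$, the map $\Pi$ describes two exact steps. Planar states of type 2 have coordinates $(a,b,q)$, where $d=(q,1)$. In the model, $\Pi$ preserves them and fixes $\bar s_2$. Let $J$ be the $3\times3$ Jacobian of this restriction at $\bar s_2$.

**Lemma 2.**

1. *The eigenvalues of $J$ are $0,\lambda_2,\lambda_1$, with $0<\lambda_2<\lambda_1<1/3$. There is an eigenvector $u$ for $\lambda_1$ with $u_a>0$ and $u_b>0$.*
2. *For small $\theta>0$, there is an initial point $x_0(\theta)$, tending to $(-1,0)$ as $\theta\to0$, from which one exact step of the planar model gives the state $\bar s_2-\theta u+O(\theta^2)$.*

*Proof.* By the proof of Lemma 1, a step of type $j$ ending at $x$ produces a positive multiple of
$$
P(x)-\frac{d^TH_{3-j}P(x)}{d^TH_jd}\,d. \tag{6}
$$
We omit second-order terms in the following calculation. Put $\omega=b-10a$, so that $P$ is proportional to $(1+\omega,1)$, and also to $(1,1-\omega)$.

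Suppose an exact step along $(1,p)$ ends at $(a,b)$. With $P$ scaled to $(1+\omega,1)$, the quotient in (6) is $(15+14\omega+18p)/(15+20p)$. The condition $\mathrm Df_1[d]=0$ and the new direction $(q,1)$ are therefore given by
$$
p=15a+10b,\qquad q=\frac{\omega+2p}{15}=\frac{20a+21b}{15}. \tag{7}
$$
Suppose instead that an exact step along $(q,1)$ ends at $(a,b)$. With $P$ scaled to $(1,1-\omega)$, the quotient is $(17-7\omega+25q)/(17+2q)$. The condition $\mathrm Df_2[d]=0$ and the new direction $(1,p)$ are given by
$$
q=a+17b,\qquad p=-\frac{10\omega+23q}{17}=\frac{77a-401b}{17}. \tag{8}
$$

After an exact step of type 1, the endpoint $x$ determines the old direction through $\mathrm Df_1(x)[d]=0$. It therefore determines the new state, which we call $\iota(x)$. Hence $\Pi=\iota\circ\pi$, where $\pi(s)$ is the point reached after two exact steps.

To first order, a step of type 2 changes only $b$, and a step of type 1 changes only $a$. By (7) and (8), the linearization of $\pi\circ\iota$ is
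$$
b^+=\frac{5a+21b}{255},\qquad a^+=\frac{77a-571b^+}{255}.
$$
Its eigenvalues are $\mu/255$, where
$$
(\mu-21)(\mu-77)+\tfrac{571}{51}\mu=0 .
$$
The left side is positive at $21$ and $77$, and equals $-209$ at $51$. The roots therefore satisfy $21<\mu_2<51<\mu_1<77$, and $(\mu_1-21,5)$ is an eigenvector for $\lambda_1=\mu_1/255$. The matrix $J=\mathrm D\iota\,\mathrm D\pi$ has these two eigenvalues and $0$. Taking $u=\mathrm D\iota[(\mu_1-21,5)]$ proves item 1.

Now start at $(-1+\alpha,\eta)$, with $\alpha$ and $\eta$ small. The first direction is a positive multiple of $(1,p)$, where $p=(\alpha+9\eta)/10$ to first order. Both objectives have the same initial slope, and $f_1$ has the larger curvature because $15>14$. Thus $\psi_0$ is the derivative of $f_1$ along the whole ray.

For $\alpha=\eta=0$, the exact step ends at the origin. For small $\alpha,\eta$, formula (5) shows that (6) applies with $j=1$, so the resulting state is $\iota(x_1)$. To first order, $x_1=(a,b)$ satisfies
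$$
b=\eta+p,\qquad a=(p-10b)/15 .
$$
This linear map of $(\alpha,\eta)$ is invertible. By the inverse function theorem, we can choose $x_0(\theta)$ so that $x_1=-\theta(u_a,u_b)$. ∎

The next proof uses the standard invariant cone technique of hyperbolic dynamics.

**Proposition 2.** *For every $n\ge2$, there are $\delta>0$ and a nonempty open set $U\subset\mathbb R^n$ such that the HS method jams for every $\delta$-perturbation, every $x_0\in U$, and every choice of $\delta$-accurate steps.*

*Proof.* Let $\mathcal P$ be the three-dimensional space of planar displacements of states of type 2. Put $\Delta(s)=\Pi(s)-s$, and let $E(s)\in\mathcal P$ consist of its $(a,b,q)$ coordinates. On $\mathcal P$, use the $\ell^1$ norm in an eigenbasis of $J$ containing $u$. Extend it to a norm on all displacements.

We first show that $E$ controls the whole displacement. Let $s=(x,d)$. By Lemma 1(3), $\Psi(s,0,0)=(x,d'')$ with $d''\in\operatorname{span}\{v(x),d\}$. The second coordinate of $d''-d$ is zero, so $d''-d$ is a multiple of
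$$
v(x)-v(x)_2\,d=e_1/5+o(1).
$$
Hence $\Psi(s,0,0)-s=c\,(u_0+o(1))$, where $c$ is a scalar and $u_0$ is the coordinate vector of $q$. By the mean value theorem,
$$
\Delta(s)=c\,(u_0+o(1))+\tau\,(u_1+o(1))+\tau'(u_2+o(1)),
$$
where $u_1,u_2$ are the derivatives of the model map $\Psi$ in $t,t'$ at $(\bar s_2,0,0)$. They lie in $\mathcal P$, and their position parts are $e_2$ and $e_1$. Thus $u_0,u_1,u_2$ is a basis of $\mathcal P$, and
$$
\Delta=E+o(1)|E|,\qquad \tau=E_b+o(1)|E|,\qquad \tau'=E_a+o(1)|E|. \tag{9}
$$

Write vectors of $\mathcal P$ as $\alpha u+y$, with $y$ in the span of the other two eigenvectors, and let
$$
\mathcal C=\{\alpha u+y\mid |y|<\kappa\alpha\}.
$$
By Lemma 2(1), we can fix $\kappa>0$ so small that $E_a/|E|$ and $E_b/|E|$ have a positive lower bound for $E\in\mathcal C$.

Suppose that $E=E(s)\in\mathcal C$. Then $\tau>0$ by (9), so the direction of $s$ is a descent direction. The actual step is $t=\tau+o(1)|E|$. Consequently,
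$$
\tau_1(\Phi_2(s,t))=\tau'+o(1)|E|>0 .
$$
The next direction is therefore also a descent direction, and its step is $t'=\tau'+o(1)|E|$. The resulting state satisfies
$$
s^+=\Psi(s,t,t')=s+E+o(1)|E| .
$$
The mean value theorem gives $\Delta(s^+)-\Delta(s)=(J-I)E+o(1)|E|$, so
$$
E(s^+)=JE+o(1)|E| .
$$

Since $0<\lambda_2<\lambda_1<1/3$, there are $\rho,\delta_0>0$ such that
$$
E(s^+)\in\mathcal C,\qquad |E(s^+)|\le\tfrac12|E(s)|,\qquad |s^+-s|\le2|E(s)|
$$
whenever $\delta\le\delta_0$, $|s-\bar s_2|<\rho$, and $E(s)\in\mathcal C$. It follows that the open set
$$
\mathcal U=\{s\mid E(s)\in\mathcal C,\ |s-\bar s_2|+4|E(s)|<\rho\}
$$
is invariant under pairs of steps. A run that enters $\mathcal U$ has only descent directions from then on, and its step lengths decay geometrically. Its directions are bounded by Lemma 1(2). If $\rho$ and $\delta_0$ are small, its limit lies in a neighborhood of the origin on which $v\ne0$.

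It remains to enter $\mathcal U$. In the model, the state in Lemma 2(2) has
$$
E=(1-\lambda_1)\theta u+O(\theta^2),
$$
so it belongs to $\mathcal U$ for small $\theta>0$. Fix such a $\theta$.

For nearby data and initial points, $f_1$ exceeds its initial value when the first coordinate of $td_0$ reaches $3$. Up to that point, $\psi_0$ increases at a rate bounded away from zero. Hence every $\delta$-accurate first step tends to the exact model step as $\delta\to0$ and $x_0\to x_0(\theta)$. The resulting state and the map $E$ depend continuously on the data, and the inequalities defining $\mathcal U$ are strict. The first step therefore ends in $\mathcal U$ for all small $\delta$ and all $x_0$ near $x_0(\theta)$. ∎

**Theorem 1.** *Consider the strongly convex quadratics (2). There is a nonempty open set of initial points from which the HS and LS methods with exact steps jam. On these runs,*
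$$
x_k\to0,\qquad \|v_k\|^2\to\tfrac15,\qquad -1<\beta_k<0\ \ (k\ge1),\qquad \beta_k\to-1 .
$$
*The steps satisfy the strong Wolfe conditions whenever $c_1\le1/2$.*

*Proof.* Apply Proposition 2 to the planar model, with $\rho$, $\theta$, and $U$ small. The states of type 2 converge to a fixed point of $\Pi$. This point is $\bar s_2$, because $J-I$ is invertible. Hence $x_k\to0$, and the directions alternately approach $e_1/5$ and $e_2/5$. The identity $d_k=v_k+\beta_kd_{k-1}$ gives $\beta_k\to-1$.

The proof of Lemma 1 shows that $\beta_k<0$ for $k\ge2$. Since $d_0$ is close to $\frac{15}2e_1$, the value $\beta_1$ is close to $-2/75$.

It remains to prove $\beta_{k+1}>-1$ for $k\ge1$. Let step $k$ have type $j$, and put $i=3-j$ and $\sigma(x)=\|v(x)\|^2$. The preceding step was exact, so $\mathrm Df_i(x_k)[d_k]=-\sigma(x_k)$. Therefore
$$
A_k:=-\mathrm Df_i(x_{k+1})[d_k]=\sigma(x_k)-t_kd_k^TH_id_k\ \ge\ \sigma(x_k)-\big(\tfrac{14}{25}+o(1)\big)t_k .
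$$
Differentiating $\sigma=\min_w\|w_1\operatorname{grad}f_1+w_2\operatorname{grad}f_2\|^2$ at the origin gives
$$
\mathrm D\sigma(0)[\xi]=-2\xi^T\big(\tfrac25H_1+\tfrac35H_2\big)v(0)=-\tfrac{38}5\xi_1-\tfrac{176}{25}\xi_2 .
$$
As $d_k=e_j/5+o(1)$, it follows that
$$
0<\sigma(x_{k+1})\le\sigma(x_k)-\big(\tfrac{176}{125}+o(1)\big)t_k<A_k .
$$
Finally, $d_{k+1}$ is a descent direction, so $-\sigma(x_{k+1})-\beta_{k+1}A_k<0$. Thus $\beta_{k+1}>-\sigma(x_{k+1})/A_k>-1$. ∎

### 4.2 NVRCG method with PRP parameter

We next give a convergence criterion that allows negative parameters. Inequality (11) below is the one used in [2, 3, 10]. The additional work concerns consecutive iterations with $\beta_k<0$. By (3),
$$
N_k\ge\|v_k\|^2-\langle\mathcal T^{k-1}v_{k-1},v_k\rangle . \tag{10}
$$

**Theorem 2.** *Let Assumptions 1–3 hold. Consider an infinite run with strong Wolfe steps that satisfies (1). Suppose there are $\gamma\in(0,1)$ and $M>0$ such that, for all $k\ge1$,*

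- *(a) $\beta_k\ge-\gamma$;*
- *(b) $\beta_k<0$ only if $N_k<0$;*
- *(c) $\beta_k\|d_{k-1}\|\le M(1+\|d_{k-1}\|)$.*

*Then $\liminf_k\|v_k\|=0$.*

*Proof.* Suppose that $\|v_k\|\ge\varepsilon>0$ for all $k$. Let $V=\max_{\mathcal L}\|\mathrm DF\|$, so that $\|v_k\|\le V$. Put $I=\{k\ge1\mid\beta_k\ge0\}$.

For $k\in I$, sublinearity of $\varphi$ and the strong Wolfe conditions give
$$
\varepsilon^2\le|\psi_k(0)|+\beta_k|\psi_{k-1}(0)|=\zeta_k\|d_k\|+\zeta_{k-1}\beta_k\|d_{k-1}\| . \tag{11}
$$
By (c) and Assumption 3, the right side is at most $(V+M)(\zeta_k+\zeta_{k-1})(1+\|d_{k-1}\|)$. Proposition 1 yields
$$
\sum_{k\in I}(1+\|d_{k-1}\|)^{-2}<\infty . \tag{12}
$$

First suppose that $I$ is infinite. Put $D=V/(1-\gamma)$. For $l\ge1$ outside $I$, condition (a) gives
$$
\|d_l\|-D\le\gamma(\|d_{l-1}\|-D).
$$
By (12), all large $k\in I$ satisfy $\|d_{k-1}\|\ge2D+1$. If such a $k$ is the first element of $I$ greater than $j$, then
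$$
\|d_j\|\ge\gamma^{-(k-1-j)}(\|d_{k-1}\|-D)\ge\tfrac12\gamma^{-(k-1-j)}(1+\|d_{k-1}\|).
$$
The sum of $\|d_j\|^{-2}$ over these $j$ is at most $4(1-\gamma^2)^{-1}(1+\|d_{k-1}\|)^{-2}$. Summing over $k$ and using (12) contradicts (1).

Now suppose that $\beta_k<0$ for all $k>k_0$. By (b), (10), and Assumption 3,
$$
\|\mathcal T^{k-1}v_{k-1}-v_k\|^2\le\|v_{k-1}\|^2-\|v_k\|^2\qquad(k>k_0).
$$
The right side is summable, so $\mathcal T^{k-1}v_{k-1}-v_k\to0$. Write $d_k=\alpha_kv_k+r_k$, where $\alpha_{k_0}=1$ and
$$
\alpha_k=1+\beta_k\alpha_{k-1},\qquad
r_k=\beta_k\big(\mathcal T^{k-1}r_{k-1}+\alpha_{k-1}(\mathcal T^{k-1}v_{k-1}-v_k)\big).
$$
By (a), we have $1-\gamma\le\alpha_k\le1$ and $\|r_k\|\to0$. Hence the directions are bounded, and
$$
\psi_k(0)\le-(1-\gamma)\varepsilon^2+V\|r_k\| .
$$
This contradicts $\zeta_k\to0$. ∎

The runs of Theorem 1 satisfy every hypothesis of Theorem 2, except that (a) holds only with $\gamma=1$.

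**Theorem 3.** *Let Assumptions 1–3 hold. Every infinite run of Algorithm 1 with the untruncated PRP parameter and strong Wolfe steps that satisfies (1) has $\liminf_k\|v_k\|=0$.*

*Proof.* Put $\varrho=\|v_k\|/\|v_{k-1}\|$. By (10) and Assumption 3,
$$
\beta_k^{\rm PRP}\ge\varrho^2-\varrho\ge-\tfrac14 .
$$
Thus (a) holds, and (b) holds by definition. If $\|v_k\|\ge\varepsilon>0$ for all $k$, then $\beta_k^{\rm PRP}\le2V^2/\varepsilon^2$, which gives (c). Restarts preserve all three conditions, so Theorem 2 gives a contradiction. ∎

### 4.3 NVRCG method with truncated HS and LS parameters

On strongly convex Euclidean problems, condition (1) need not be assumed.

**Theorem 4.** *Let $\mathcal M=\mathbb R^n$. Suppose that $\mathrm DF$ is $L$-Lipschitz and that, for some $\mu>0$, every $w^TF$ with $w\in C$ is $\mu$-strongly convex. Run Algorithm 1 with strong Wolfe steps and*
$$
\beta_k=\max\{\beta_k^{\rm HS},-\gamma\}\quad\text{or}\quad\beta_k=\max\{\beta_k^{\rm LS},-\gamma\}.
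$$

1. *If $0\le\gamma<1$, the run stops at, or converges to, a Pareto optimal point.*
2. *If $\gamma\ge1$ and $c_1\le1/2$, this conclusion fails for (2), with exact steps, on a nonempty open set of initial points.*

*Proof.* Item 2 follows from Theorem 1, since the truncation is never active on those runs.

For item 1, note that Assumptions 1–3 hold. A stationary point is the unique minimizer of $w^TF$ for some $w\in\operatorname{conv}C$, and is therefore Pareto optimal. It remains to consider an infinite run.

The Lipschitz condition gives $|N_k|\le Lt_{k-1}\|d_{k-1}\|\|v_k\|$. Strong convexity and the strong Wolfe conditions give
$$
\mu t_{k-1}\|d_{k-1}\|^2\le\psi_{k-1}(t_{k-1})-\psi_{k-1}(0)\le2|\psi_{k-1}(0)| .
$$
For either rule, it follows that $|\beta_k|\|d_{k-1}\|\le2L\|v_k\|/\mu$. Hence the directions are bounded, and (1) and (a)–(c) hold.

By Theorem 2 and compactness, a subsequence converges to a stationary point $x^*$. Let $w\in\operatorname{conv}C$ be such that $x^*$ minimizes $w^TF$. Monotonicity gives $w^TF(x_k)\to w^TF(x^*)$, and strong convexity gives $x_k\to x^*$. ∎

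## 5 Examples on the sphere and other manifolds

Proposition 2 allows the metric and the retraction to vary. We can therefore place a small copy of the model on any manifold of dimension at least two.

**Theorem 5.** *Let $\mathcal M$ be a Riemannian manifold of dimension $n\ge2$, with any retraction. There are a smooth map $F^*:\mathcal M\to\mathbb R^2$, a compact set $Q$, a nonempty open set $U\subset\mathcal M$, and $\delta>0$ with the following property.*

*For every smooth $F$ sufficiently $C^3$-close to $F^*$ on $Q$, and every $x_0\in U$, the HS method jams for every choice of $\delta$-accurate steps. In particular, HS and LS jam with exact steps. These exact steps satisfy the strong Wolfe conditions when $c_1\le1/4$.*

*Proof.* Choose a chart in which the metric at the center is $G\oplus I$, and write its coordinates as $\epsilon x$. Let $Q=\{|x|\le10\}$. On $Q$, let $F^*$ be $\epsilon^2$ times the model objective at $x$, and extend it smoothly to $\mathcal M$.

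Dividing both the objectives and the metric by $\epsilon^2$ leaves the algorithm unchanged. In the coordinate $x$, the rescaled metric converges in $C^3$ to $G\oplus I$ as $\epsilon\to0$. The retraction $\epsilon^{-1}R_{\epsilon x}(\epsilon\xi)$ converges in $C^3$ to $x+\xi$. For small fixed $\epsilon$, Proposition 2 therefore applies to $F^*$ and to all nearby $F$.

It remains to check the first Wolfe condition. For small $\delta$, the derivative $h_i$ of each objective along each search arc satisfies $m_i\le h_i'\le\frac32m_i$, for some $m_i>0$ depending on the arc. At the exact step $t$, we have $h_i(t)\le0$, so $m_it\le|h_i(0)|$. The change in $f_i$ is thus at most
$$
th_i(0)+\tfrac34m_it^2\le\tfrac14th_i(0)\le\tfrac14t\psi_k(0).\qquad∎
$$

For quadratics and for the Rayleigh quotient problem of [2], the condition excluding jumps holds automatically.

**Corollary 1.** *Let $n\ge2$, and consider either of the following classes:*

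1. *pairs of strongly convex quadratics on $\mathbb R^n$;*
2. *pairs $F(y)=(y^TA_1y,\ y^TA_2y)$ on the unit sphere $\mathcal S^n$, with $A_i$ symmetric and $R_y(\xi)=(y+\xi)/\|y+\xi\|$.*

*In each class, Assumptions 1–3 hold. There are $\delta>0$ and nonempty open sets of coefficients and of initial points for which HS jams for every choice of strong Wolfe steps with $c_2\le\delta$, and LS jams with exact steps.*

*Proof.* In the first class, write the model in orthonormal coordinates as $g_i^Tx+\frac12x^T\widehat H_ix$. Quadratics with nearby coefficients are $\delta$-perturbations.

In the second class, use the chart $y=(1,\epsilon x)/\sqrt{1+\epsilon^2|x|^2}$ and take
$$
A_i=\frac12\begin{pmatrix}0&\epsilon g_i^T\\ \epsilon g_i&\widehat H_i\end{pmatrix},
\qquad\text{so that}\qquad
\epsilon^{-2}y^TA_iy=\frac{g_i^Tx+\frac12x^T\widehat H_ix}{1+\epsilon^2|x|^2}.
$$
The rescaled objectives converge in $C^3$ to the model. The proof of Theorem 5 thus applies for small $\epsilon$, and also to all nearby matrices.

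On the sphere, the curves $t\mapsto R_y(td)$ with $\|d\|=1$ have uniformly bounded first and second derivatives, which gives Assumption 1. Assumption 2 follows from compactness. The map $\mathrm DR_y(\xi)$ is an orthogonal projection divided by $\|y+\xi\|\ge1$, which gives Assumption 3.

In both classes, the change in $f_i$ along a descent direction has the sign of $t(\alpha_i+\alpha_i't)$, for constants $\alpha_i<0$ and $\alpha_i'$. If this is nonpositive at $t_k$, it is nonpositive on $[0,t_k]$. Hence every strong Wolfe step with $c_2\le\delta$ is $\delta$-accurate. ∎

## 6 Conclusion and future work

For nonexpansive transports and descent directions, the convergence theorems of [2] extend to exactly one of the three untruncated parameters, namely PRP. The HS and LS methods already fail for two strongly convex quadratics in two variables, and the failure persists under small changes of the problem and the geometry. On strongly convex Euclidean problems, the usual truncation at $0$ can be lowered to any level above $-1$, but not to $-1$.

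Our runs have $\psi_k(0)\to0$, so a restart based on sufficient descent would detect the jam, whereas a test for descent alone does not. We have not estimated the constant $\delta$ or the size of the open sets, and we make no claim about how often the failure occurs in practice. It also remains open whether Theorem 3 holds without Assumption 3.

## References

[1] P.-A. Absil, R. Mahony, and R. Sepulchre. *Optimization Algorithms on Matrix Manifolds*. Princeton University Press, 2008.

[2] K. Chen, E. H. Fukuda, and H. Sato. Nonlinear conjugate gradient method for vector optimization on Riemannian manifolds with retraction and vector transport. arXiv:2307.15515, 2023.

[3] Y. Dai, J. Han, G. Liu, D. Sun, H. Yin, and Y. Yuan. Convergence properties of nonlinear conjugate gradient methods. *SIAM J. Optim.* 10 (2000), 345–358.

[4] J. C. Gilbert and J. Nocedal. Global convergence properties of conjugate gradient methods for optimization. *SIAM J. Optim.* 2 (1992), 21–42.

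[5] M. L. N. Gonçalves, F. S. Lima, and L. F. Prudente. A study of Liu–Storey conjugate gradient methods for vector optimization. *Appl. Math. Comput.* 425 (2022), 127099.

[6] M. L. N. Gonçalves and L. F. Prudente. On the extension of the Hager–Zhang conjugate gradient method for vector optimization. *Comput. Optim. Appl.* 76 (2020), 889–916.

[7] L. M. Graña Drummond and B. F. Svaiter. A steepest descent method for vector optimization. *J. Comput. Appl. Math.* 175 (2005), 395–414.

[8] M. R. Hestenes and E. Stiefel. Methods of conjugate gradients for solving linear systems. *J. Res. Nat. Bur. Standards* 49 (1952), 409–436.

[9] Y. Liu and C. Storey. Efficient generalized conjugate gradient algorithms, part 1: Theory. *J. Optim. Theory Appl.* 69 (1991), 129–137.

[10] L. R. Lucambio Pérez and L. F. Prudente. Nonlinear conjugate gradient methods for vector optimization. *SIAM J. Optim.* 28 (2018), 2690–2720.

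[11] L. R. Lucambio Pérez and L. F. Prudente. On the Fletcher–Reeves and Dai–Yuan conjugate gradient methods for vector optimization. arXiv:2611.37617, 2026.

[12] S. Najafi and M. Hajarian. Multiobjective conjugate gradient methods on Riemannian manifolds. *J. Optim. Theory Appl.* 197 (2023), 1229–1248.

[13] E. Polak and G. Ribière. Note sur la convergence de méthodes de directions conjuguées. *Rev. Française Informat. Recherche Opérationnelle* 3 (1969), 35–43.

[14] M. J. D. Powell. Nonconvex minimization calculations and the conjugate gradient method. In *Numerical Analysis*, Lecture Notes in Math. 1066, Springer, 1984, 122–141.

[15] W. Ring and B. Wirth. Optimization methods on Riemannian manifolds and their application to shape space. *SIAM J. Optim.* 22 (2012), 596–627.

[16] H. Sato. Riemannian conjugate gradient methods: General framework and specific algorithms with convergence analyses. arXiv:2112.02572, 2021.

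[17] P. Wolfe. On the convergence of gradient methods under constraint. *IBM J. Res. Develop.* 16 (1972), 407–411.
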